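\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\emax}{\epsilon_{\max}}
\newcommand{\emin}{\epsilon_{\min}}

\begin{document}

\title{How unequal may the radii be? The tractability boundary of Wasserstein distributionally robust games with a shared uncertain cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider generalized Nash games in which all agents bear the same uncertain cost and each uses a Wasserstein ball of its own radius. With a common ambiguity set, such a game reduces to a monotone problem. We ask how far the radii may differ before equilibria become hard to compute, and answer exactly for strongly monotone quadratic multi-market games. For every interaction matrix, vector of radii and bound on the curvature of the robust term, one linear matrix inequality decides. If it is feasible, an equilibrium is computable in polynomial time. If not, the problem is PPAD-hard, even without shared constraints. The same inequality classifies all normalized equilibria. Without a curvature bound, it says that the radii form a diagonal Lyapunov matrix of the game. Variational equilibria are then PPAD-hard as soon as two radii differ, and the only normalization that can remain tractable prices the shared constraints in proportion to the radii. We also derive the exact worst-case loss of monotonicity and closed-form thresholds for Nash--Cournot games.
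\end{abstract}

\section{Introduction}
Producers on a common grid, firms liable for the same pollution, and the divisions of one company decide separately while exposed to a single uncertain loss. Each knows the distribution of that loss only through its own data. A standard way to act on such data is to minimize the worst expected cost over a Wasserstein ball around the empirical distribution \cite{MK}. The radius reflects the sample size and the desired confidence, so two agents will rarely use the same one.

Pantazis, Franci and Grammatico \cite{PFG} study the resulting game, its distributionally robust generalized Nash equilibria (DRGNEs), and the variational ones among them (vDRGNEs). They identify two monotone regimes. In the first, the agents share the uncertain cost and the ambiguity set, and an extended mapping is monotone whatever the radius \cite[Prop.~3]{PFG}. In the second, the ambiguity sets may differ, but the worst-case distributions must vary slowly with the decisions \cite[Thm.~5]{PFG}. Elsewhere they rely on a heuristic. A condition of the second kind for a penalized model appears in \cite{Wang}. The work \cite{PRG} displays a game with a shared uncertain cost and unequal radii, and shows that heterogeneous robust games need not be monotone. These results leave open what remains of the first regime when the radii differ. This is our question: \emph{how unequal may the radii be, and which equilibria can still be computed?}

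Equilibrium computation is PPAD-hard in general concave games \cite{PVZ} and in data-driven finite games with risk measures \cite{GS}. Those classes are already hard without uncertainty, whereas our games are strongly monotone for every realization of it. That hardness can begin where monotonicity ends was shown for exchange markets in \cite{CPY}. Closest to our result is \cite{HM}, which locates the boundary for deterministic network Cournot games in terms of the degree of the demand and the number of firms per market. Affine demand is always tractable there. With a shared ambiguous cost, we find that two firms with affine demand can already be hard. One of our reductions uses the idea of \cite{BCCF} of embedding an affine variational inequality (VI) through coupled constraints. Weighted monotonicity and normalized equilibria are due to Rosen \cite{Rosen}. The choice among such equilibria is examined in \cite{HNB} from the viewpoint of fairness; here it decides computability.

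\subsection{Main Contributions}
To the best of our knowledge, only sufficient conditions for tractability were known under heterogeneous Wasserstein ambiguity. For an uncertain cost that is bilinear in the decisions and the uncertainty, we obtain the following.
\begin{enumerate}
\item We give a matrix inequality under which a normalized DRGNE solves a monotone problem (Theorem~\ref{thm:mono}). It allows private data, radii of any size, and discontinuous worst-case distributions.
\item We prove that this inequality is the exact boundary between polynomial time and PPAD-hardness in multi-market games. This holds for every prescribed normalization, and also for finding any DRGNE at all (Theorem~\ref{thm:main}).
\item We evaluate the boundary in closed form. If the curvature of the robust term per unit radius is at most $L$, the worst-case loss of monotonicity is exactly $L(\emax-\emin)^2/\big(8(\emax+\emin)\big)$. Quadratic potential games with condition number at most $\kappa$ and ratio of radii at most $r$ are tractable if $(\sqrt r-1)(\sqrt\kappa-1)\le2$. Otherwise they are PPAD-hard, even for two agents with the same cost and the same data.
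\end{enumerate}

\section{Problem formulation}
\subsection{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, $\circ$ for the entrywise product, and $\sym P=(P+P^\top)/2$. A P-matrix is a matrix whose principal minors are all positive. For every P-matrix $P$ there is $\gamma>0$ such that \cite{FP}
\begin{equation}\label{eq:P}
\max_i s_i(Ps)_i\ge\gamma\|s\|^2\quad\text{for all }s.
\end{equation}
The S-lemma \cite{PT} states that if a quadratic form $Q_0$ takes a negative value, and a quadratic form $Q$ is nonnegative wherever $Q_0\le0$, then $Q+\theta Q_0\ge0$ for some $\theta\ge0$. We also use two known complexity results.

\begin{theorem}[{\cite{NOR}, \cite[Thm.~4.1]{EVI}}]\label{thm:evi}
Let $\mathcal X$ be a nonempty rational polytope and $V$ a vector field on $\mathcal X$, computable in polynomial time, with $\|V\|\le\bar V$. In time polynomial in the size of $\mathcal X$ and in $\log(\bar V/\eta)$, one can find points $x^t\in\mathcal X$ and convex weights $\lambda_t$ with $\sum_t\lambda_tV(x^t)^\top(x^t-y)\le\eta$ for all $y\in\mathcal X$.
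\end{theorem}
The normalization of the domain assumed in these references is achieved by a rational change of variables on the affine hull of $\mathcal X$.

\begin{theorem}[{\cite[Thm.~1]{Rub}; see also \cite{BCCF}}]\label{thm:avi}
There is a constant $\zeta\in(0,1)$ for which the following problem is PPAD-hard. The input is a rational map $G(z)=Cz+c$ on $Z=[0,1]^m$, where $\|c\|_\infty\le1$ and all absolute row and column sums of $C$ are at most $1$. The task is to find $z\in Z$ with
\begin{equation}\label{eq:avi}
G(z)^\top(z-z')\le\zeta\quad\text{for all }z'\in Z.
\end{equation}
\end{theorem}
This restates the hardness of two-action polymatrix games of degree three: $z_j$ is the probability of the first action of player $j$, and $G_j$ is the rescaled payoff advantage of the second.

\subsection{Distributionally robust games with a shared uncertain cost}
Agent $i\in\{1,\dots,N\}$, where $N\ge2$, chooses $x_i$ in a compact convex set $X_i\subset\R^n$. The profile $x$ must lie in a nonempty compact convex set $\mathcal X\subseteq X=\prod_iX_i$. Agent $i$ holds samples $\xi_i^{(1)},\dots,\xi_i^{(K_i)}$ in a closed convex set $\Xi\subseteq\R^p$, with mean $\bar\xi_i$. Let $\mathbb B_i$ be the set of distributions on $\Xi$ within $1$-Wasserstein distance $\epsilon_i>0$ of their empirical distribution. The agent minimizes
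\[
\mathcal R_i(x)=\sup_{\mathbb P\in\mathbb B_i}\mathbb E_{\mathbb P}[h_i(x,\xi)].
\]

\begin{assumption}\label{as:shared}
The costs are $h_i(x,\xi)=f_i(x)+\xi^\top(Ax+a)$, where $f_i$ is twice continuously differentiable and convex in $x_i$.
\end{assumption}
\begin{assumption}\label{as:support}
For each $i$, $\epsilon_i\le K_i^{-1}\sum_k\operatorname{dist}(\xi_i^{(k)},\R^p\setminus\Xi)$.
\end{assumption}
Assumption~\ref{as:shared} is the bilinear case of the shared cost in \cite[Assumption~8]{PFG}, now with private data and radii. Assumption~\ref{as:support} always holds if $\Xi=\R^p$. Section~\ref{sec:support} shows that it cannot be dropped. The next formula is standard \cite{MK}.

\begin{lemma}\label{lem:cost}
Under Assumptions~\ref{as:shared} and~\ref{as:support}, with $\ell(x)=\|Ax+a\|$,
\[
\mathcal R_i(x)=f_i(x)+\bar\xi_i^\top(Ax+a)+\epsilon_i\ell(x).
\]
\end{lemma}
\begin{proof}
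The function $h_i(x,\cdot)$ is $\ell(x)$-Lipschitz, which gives the upper bound. It is attained by moving the samples inside $\Xi$, in the direction of $Ax+a$, through distances whose average is $\epsilon_i$.
\end{proof}

We measure the strength of the robust term by a parameter $L\in(0,\infty]$.
\begin{assumption}\label{as:curv}
If $L<\infty$, then $\ell(x)>0$ and $\nabla^2\ell(x)\preceq LI$ on $\mathcal X$. If $L=\infty$, nothing is required.
\end{assumption}
If $\ell>0$ on $\mathcal X$, any $L\ge\|A\|^2/\min_{\mathcal X}\ell$ will do. Let $\hat F=\col\big(\nabla_{x_i}[f_i+\bar\xi_i^\top Ax]\big)$ be the empirical pseudogradient, and put $D=\diag(\epsilon)$. For an $N\times N$ matrix, boldface denotes the Kronecker product with $I_n$, as in $\mathbf D=D\otimes I_n$. Where $\ell>0$, the robust pseudogradient is $\hat F+\mathbf D\nabla\ell$.

\subsection{Normalized equilibria and multi-market games}
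\begin{definition}
Let $\delta\ge0$ and $w\in\R^N_{>0}$. A point $x\in\mathcal X$ is a \emph{$\delta$-DRGNE} if $\mathcal R_i(x)\le\mathcal R_i(y_i,x_{-i})+\delta$ for all $i$ and all $(y_i,x_{-i})\in\mathcal X$. It is a \emph{$(w,\delta)$-equilibrium} if
\begin{equation}\label{eq:NI}
\sum_iw_i\big[\mathcal R_i(x)-\mathcal R_i(y_i,x_{-i})\big]\le\delta\quad\text{for all }y\in\mathcal X.
\end{equation}
\end{definition}
The $(w,0)$-equilibria are Rosen's normalized equilibria, in which the multipliers of agent $i$ for the shared constraints are proportional to $1/w_i$. The $(\mathbf1,0)$-equilibria are the vDRGNEs. Every $(w,\delta)$-equilibrium is a $(\delta/\min_iw_i)$-DRGNE. If $\mathcal X=X$, every $\delta$-DRGNE is a $(w,\delta\sum_iw_i)$-equilibrium. We write $W=\diag(w)$.

\begin{definition}
Fix $J\in\Q^{N\times N}$ with $\sym J\succ0$, radii $\epsilon\in\Q^N_{>0}$, and $L\in\Q_{>0}\cup\{\infty\}$. The class $\mathcal G(J,\epsilon,L)$ consists of the games satisfying Assumptions~\ref{as:shared}--\ref{as:curv} in which $X_i$ and $\mathcal X$ are polytopes and
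\[
f_i(x)=\tfrac12J_{ii}\|x_i\|^2+\sum_{j\ne i}J_{ij}x_i^\top x_j+q_i^\top x_i .
\]
An instance lists $n$, the inequalities of the polytopes, $q$, $A$, $a$ and the samples, all rational.
\end{definition}
Thus the agents meet in $n$ markets with the same interaction matrix, and $\nabla\hat F=\mathbf J$. We call a problem \emph{tractable} if it can be solved in time polynomial in the size of the instance and in $\log(1/\delta)$.

\section{Monotonicity and Equilibrium Seeking under Unequal Radii}\label{sec:mono}
Dividing $\mathcal R_i$ by $\epsilon_i$ makes the robust term common to all agents, but it distorts $\hat F$. Leaving the costs unscaled does the opposite. The following condition, on weights $w$ and scalars $\theta>0$ and $\mu\ge0$, balances the two effects:
\begin{equation}\label{eq:cond}
\sym\big(\mathbf W\nabla\hat F(x)\big)\succeq\mu I+\frac{L}{4\theta}(\mathbf W\mathbf D-\theta I)^2\quad\text{for all }x\in\mathcal X .
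\end{equation}
For $L=\infty$, we read \eqref{eq:cond} as requiring $WD=\theta I$, with the last term equal to zero. Define
\[
(H,\phi)=\begin{cases}\big(\mathbf W(\hat F+\mathbf D\nabla\ell),\,0\big)&\text{if }L<\infty,\\ \big(\mathbf W\hat F,\,\theta\ell\big)&\text{if }L=\infty,\end{cases}
\]
and let $L_H$ be a Lipschitz constant of $H$ on $\mathcal X$.

\begin{theorem}\label{thm:mono}
Let Assumptions~\ref{as:shared}--\ref{as:curv} and \eqref{eq:cond} hold. Then $H$ is monotone on $\mathcal X$ with modulus $\mu$. Moreover, $x\in\mathcal X$ is a $(w,\delta)$-equilibrium whenever
\begin{equation}\label{eq:mixed}
H(x)^\top(x-y)+\phi(x)-\phi(y)\le\delta/N\quad\text{for all }y\in\mathcal X .
\end{equation}
\end{theorem}
\begin{proof}
Monotonicity is immediate if $L=\infty$. Otherwise take any vector $s$ and put $y=\nabla^2\ell(x)s$. Since $0\preceq\nabla^2\ell(x)\preceq LI$, we have $s^\top y\ge\|y\|^2/L$. Hence
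\[
s^\top\mathbf W\mathbf Dy\ge y^\top(\mathbf W\mathbf D-\theta I)s+\frac\theta L\|y\|^2\ge-\frac L{4\theta}\|(\mathbf W\mathbf D-\theta I)s\|^2 ,
\]
and \eqref{eq:cond} gives $\sym\nabla H\succeq\mu I$.

In both cases, $w_i\mathcal R_i-\phi$ is convex in $x_i$, and its partial gradient is the $i$th block of $H$. Given $y\in\mathcal X$, the point $y'=x+(y-x)/N\in\mathcal X$ is the average of the profiles $(y_i,x_{-i})$. As $\phi$ is convex, the left side of \eqref{eq:NI} is at most
\[
H(x)^\top(x-y)+\sum_i\big[\phi(x)-\phi(y_i,x_{-i})\big]\le N\big[H(x)^\top(x-y')+\phi(x)-\phi(y')\big]\le\delta.\qedhere
\]
\end{proof}

If $\mu>0$ and $0<\gamma<2\mu/L_H^2$, the forward--backward iteration
\[
x^{(k+1)}=\argmin_{y\in\mathcal X}\Big\{\phi(y)+H(x^{(k)})^\top y+\tfrac1{2\gamma}\|y-x^{(k)}\|^2\Big\}
\]
composes $I-\gamma H$ with a nonexpansive map. It is therefore a contraction with factor $(1-2\gamma\mu+\gamma^2L_H^2)^{1/2}$, and its fixed point satisfies \eqref{eq:mixed} with $\delta=0$. For $w=\mathbf1$ and $L<\infty$, this is the exact version of \cite[Algorithm~2]{PFG}. For $L=\infty$, the factor does not depend on $A$ or on the data. The next result also covers $\mu=0$.

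\begin{proposition}\label{prop:poly}
In the setting of Theorem~\ref{thm:mono}, let the $f_i$ be quadratic, $\mathcal X$ a polytope, and all data rational. Let $w$ and $\theta$ be either rational inputs or fixed algebraic numbers. Then finding a $(w,\delta)$-equilibrium is tractable.
\end{proposition}
\begin{proof}See Appendix~\ref{app:mono}.\end{proof}

\section{The Exact Tractability Boundary}\label{sec:main}
\begin{definition}
A vector $w\in\R^N_{>0}$ is \emph{admissible} for $(J,\epsilon,L)$ if, for some $\theta>0$,
\begin{equation}\label{eq:lmi}
\sym(WJ)\succeq\frac L{4\theta}(WD-\theta I)^2 .
\end{equation}
For $L=\infty$, this means $WD=\theta I$ and $\sym(WJ)\succeq0$.
\end{definition}
By a Schur complement, \eqref{eq:lmi} is a linear matrix inequality of order $2N$ in $(w,\theta)$. Our main result is that, unless PPAD problems are solvable in polynomial time, no efficient algorithm reaches beyond it.

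\begin{theorem}\label{thm:main}
For every class $\mathcal G(J,\epsilon,L)$, the following hold.
\begin{enumerate}
\item[(i)] Fix $w\in\Q^N_{>0}$. Finding a $(w,\delta)$-equilibrium is tractable if $w$ is admissible, and PPAD-hard otherwise.
\item[(ii)] Finding a $\delta$-DRGNE is tractable if some $w$ is admissible. Otherwise it is PPAD-hard, even when $\mathcal X=X$.
\end{enumerate}
Hardness holds with $1/\delta$ polynomial in $n$ and with all agents holding the same single sample.
\end{theorem}

Since $D(D^{-1}J+J^\top D^{-1})D=JD+DJ^\top$, the case $L=\infty$ takes a simple form.
\begin{corollary}\label{cor:lyap}
In $\mathcal G(J,\epsilon,\infty)$, finding a $\delta$-DRGNE is tractable if
\begin{equation}\label{eq:lyap}
JD+DJ^\top\succeq0,
\end{equation}
and PPAD-hard otherwise. Under \eqref{eq:lyap}, the normalization $w_i\propto1/\epsilon_i$ is tractable and every other one is PPAD-hard. Finding an approximate vDRGNE is tractable if all radii are equal, and PPAD-hard otherwise.
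\end{corollary}

In Sections~\ref{sec:aux}--\ref{sec:any} we assume $L<\infty$ and write $M=D^{-1}J$. Constants, including those in $O(\cdot)$, depend only on $(J,\epsilon,L,w)$.

\subsection{Auxiliary results}\label{sec:aux}
The robust term can imitate any convex quadratic function of curvature at most $L$.
\begin{lemma}\label{lem:real}
Let $\mathcal X\subseteq X$ be rational polytopes, with $\|x\|\le\Delta$ on $\mathcal X$ and $\Delta\ge1$. Let $q$, $\tau\in(0,1)$ and $0\preceq\Sigma\preceq LI$ be rational. One can construct in polynomial time a game in $\mathcal G(J,\epsilon,L)$ on these sets, with the common sample $0$, and a tolerance $\delta$ with $1/\delta=O(\Delta^4/\tau^2)$, such that every $(w,\delta)$-equilibrium $x$ satisfies
\[
(x-y)^\top\mathbf W(\mathbf Jx+\mathbf D\Sigma x+q)\le\tau\quad\text{for all }y\in\mathcal X.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

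Define quadratic forms in $(s,y)\in\R^N\times\R^N$ by
\[
Q_0(s,y)=\|y\|^2/L-s^\top y,\qquad Q_i(s,y)=s_i(Ms+y)_i\quad(1\le i\le N).
\]
\begin{lemma}\label{lem:aux}
(a) If $(\theta,\omega)\in\R^{1+N}_{\ge0}$ is nonzero and $\theta Q_0+\sum_i\omega_iQ_i\ge0$, then $D^{-1}\omega$ is admissible.

(b) If $\Gamma\succeq0$ has unit diagonal, every symmetric principal submatrix of $M\circ\Gamma$ is positive definite.
\end{lemma}
\begin{proof}
(a) If $\theta=0$, the form is affine in $y$, which forces $\omega=0$. So $\theta>0$, and minimizing over $y$ gives \eqref{eq:lmi} for $w=D^{-1}\omega$. The $i$th diagonal entry of \eqref{eq:lmi} excludes $w_i=0$.

(b) If $\sym J\succeq\alpha I$ with $\alpha>0$, then $\sym(J\circ\Gamma)\succeq\alpha I$ by the Schur product theorem. Let $(\lambda,y)$ be an eigenpair of the submatrix, with $y$ padded by zeros. Then $\lambda\,y^\top Dy=y^\top(J\circ\Gamma)y>0$.
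\end{proof}

\subsection{Hardness of a prescribed normalization}\label{sec:w}
\begin{lemma}\label{lem:gram}
Let $P\in\Q^{N\times N}$ be nonsymmetric, and let $s^\top Ps$ take both signs. Then there are $k$ and linearly independent $u,v\in\Q^{Nk}$ with
\[
[u\ v]^\top(P\otimes I_k)[u\ v]=\begin{bmatrix}0&1\\0&0\end{bmatrix}.
\]
\end{lemma}
\begin{proof}
The possible left sides form the set $\mathcal C$ of finite sums $\sum_tU_t^\top PU_t$ with $U_t\in\Q^{N\times2}$. This set is closed under addition. It is also closed under multiplication by a positive rational $j/l$: replace each $U_t$ by $jl$ copies of $U_t/l$. The choices $U=sy^\top$ show that $\pm yy^\top\in\mathcal C$ for all $y\in\Q^2$, so $\mathcal C$ contains every symmetric rational matrix. If $P_{ij}\ne P_{ji}$, the choices $U=[e_i,\pm e_j]$ give opposite nonzero skew parts. Hence $\mathcal C=\Q^{2\times2}$. Finally, dependent vectors $u,v$ would give a symmetric matrix.
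\end{proof}

\begin{proposition}\label{prop:w}
If $w\in\Q^N_{>0}$ is not admissible, finding a $(w,\delta)$-equilibrium is PPAD-hard.
\end{proposition}
\begin{proof}
Put $\omega=Dw$. By the S-lemma and Lemma~\ref{lem:aux}(a), some $(s,y)$ has $Q_0\le0$ and $\sum_i\omega_iQ_i<0$. Let $S=yy^\top/(s^\top y)$, or $S=0$ if $y=0$. Then $0\preceq S\preceq LI$ and $Ss=y$, so $P=WD(M+S)$ satisfies $s^\top Ps<0$. This persists after a small perturbation that makes $S$ rational with $0\prec S\prec LI$. Also $P_{11}>0$.

We may assume that $P$ is nonsymmetric. If $\omega_i\ne\omega_j$ for some $i,j$, perturb $S_{ij}=S_{ji}$. If all $\omega_i$ are equal, symmetry of $P$ would make $M$ symmetric. Lemma~\ref{lem:aux}(b) with $\Gamma=\mathbf1\mathbf1^\top$ would then give $P\succ0$, a contradiction.

Take $k,u,v$ from Lemma~\ref{lem:gram}. Given an instance of \eqref{eq:avi}, let $n=km$,
\[
E(z)=u\otimes z+v\otimes G(z),\qquad\mathcal X=E(Z),
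\]
and let $X$ be a cube containing $\mathcal X$. As $u,v$ are independent, a rational linear map $\Pi$ satisfies $\Pi E(z)=z$. Thus $\mathcal X=\{x:\Pi x\in Z,\ x=E(\Pi x)\}$ has an explicit description. Apply Lemma~\ref{lem:real} with $\Sigma=S\otimes I_n$, $q=0$ and $\tau=\zeta$. Every $(w,\delta)$-equilibrium $E(z)$ satisfies, for all $z'\in Z$,
\[
\zeta\ge\big(E(z)-E(z')\big)^\top(P\otimes I_k\otimes I_m)E(z)=(z-z')^\top G(z).\qedhere
\]
\end{proof}

\subsection{Hardness of finding any equilibrium}\label{sec:any}
Without shared constraints, we can no longer confine the agents to a common subspace. Their own best responses must keep them there. We therefore construct a fixed game that has just lost the P-matrix property. All agents but one respond in a unique and stable way, and one direction is neutral. Along that direction a small perturbation decides the equilibrium. The perturbations available through $\ell$ are symmetric, but they act as arbitrary matrices if the left and right kernels differ.

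The first step below adapts the Hadamard-product characterization of diagonal stability in \cite{Kra}.

\begin{lemma}\label{lem:crit}
Suppose that no $w$ is admissible. After relabeling the agents, there are $k\in\{2,\dots,N\}$, unit vectors $b_1,\dots,b_k\in\Q^N$ and a rational matrix $0\prec S\prec LI_k$ such that
\[
T=\big[M_{ij}\,b_i^\top b_j\big]_{i,j\le k}+S
\]
has the following properties. Its proper principal minors are positive, and there are linearly independent $u,v\in\Q^k$ with $Tu=0$, $T^\top v=0$ and $u_1=v_1=1$.
\end{lemma}
\begin{proof}
\emph{Step 1: a matrix that is not a P-matrix.} The finite sums of vectors $(Q_0,\dots,Q_N)(s,y)$ form a convex cone. If it missed the open negative orthant, a separating hyperplane would give multipliers as in Lemma~\ref{lem:aux}(a). So there are finitely many pairs $(s^t,y^t)$ with $\sum_tQ_i(s^t,y^t)<0$ for $i=0,\dots,N$. In particular $\bar s_i=(\sum_t(s_i^t)^2)^{1/2}>0$. Put
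\[
\bar\Gamma_{ij}=\frac{\sum_ts_i^ts_j^t}{\bar s_i\bar s_j},\qquad\bar y_i=\frac{\sum_ts_i^ty_i^t}{\bar s_i}.
\]
Then $\bar\Gamma\succeq0$ has unit diagonal, and $(M\circ\bar\Gamma)\bar s+\bar y<0$ entrywise. By Cauchy--Schwarz,
\[
\|\bar y\|^2\le\sum_t\|y^t\|^2<L\,\bar s^\top\bar y .
\]
For small $\eta>0$, the matrix $\bar S=\bar y\bar y^\top/(\bar s^\top\bar y)+\eta I$ therefore satisfies $0\prec\bar S\prec LI$ and $(M\circ\bar\Gamma+\bar S)\bar s<0$. By \eqref{eq:P}, $M\circ\bar\Gamma+\bar S$ is not a P-matrix.

\emph{Step 2: the first vanishing minor.} Move $(\Gamma,S)$ along the segment from $(I,\frac L2I)$ to $(\bar\Gamma,\bar S)$. At the start, $M\circ\Gamma+S$ is a positive diagonal matrix. Stop when a principal minor first vanishes, and take a minimal index set with vanishing minor, say $\{1,\dots,k\}$. The corresponding submatrix $T$ is singular and its proper principal minors are positive. By Lemma~\ref{lem:aux}(b), $T$ would be positive definite if it were symmetric. Hence $T\ne T^\top$ and $k\ge2$. Write $\Gamma_{ij}=b_i^\top b_j$ with unit vectors $b_i\in\R^N$, and restrict $S$ to the index set.

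\emph{Step 3: rational data with distinct kernels.} Let $u^0$ be a unit vector in $\ker T$. Replace the $b_i$ and $S$ by nearby rational ones, keeping $\|b_i\|=1$. The new $T$ is still nonsymmetric, so there is a rational $u$ near $u^0$ with $(T-T^\top)u\ne0$. The vector $d=Tu$ can be made as small as we wish. Subtract from $S$ the symmetric matrix
\[
\frac{du^\top+ud^\top}{\|u\|^2}-\frac{(d^\top u)\,uu^\top}{\|u\|^4},
\]
which maps $u$ to $d$. Now $Tu=0$ and $T^\top u\ne0$. The bounds on $S$ and the positivity of the proper principal minors persist by continuity. So $T$ has rank $k-1$, and a rational $v$ spanning $\ker T^\top$ is independent of $u$. The adjugate of $T$ is a multiple of $uv^\top$ with positive diagonal. Hence $u_1v_1\ne0$, and we may rescale.
\end{proof}

\begin{proposition}\label{prop:any}
If no $w$ is admissible, finding a $\delta$-DRGNE is PPAD-hard, even when $\mathcal X=X$.
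\end{proposition}
\begin{proof}
\emph{Construction.} Take the objects of Lemma~\ref{lem:crit}. Fix $g\in\Q^k$ with $g^\top u=1$ and $g^\top v=0$, and put $\beta=\|u\|_\infty+2$. Given an instance of \eqref{eq:avi}, let $n=Nm$, $Z_1=Z$, and $Z_i=[-\beta,\beta]^m$ for $2\le i\le k$. Define
\[
X_i=\{b_i\otimes z_i:z_i\in Z_i\}\quad(i\le k),\qquad X_i=\{0\}\quad(i>k),\qquad\mathcal X=X.
\]
Then $x=Bz$, where $z=\col(z_1,\dots,z_k)$ and $B^\top B=I$. For a small rational $\rho>0$, set
\[
\Sigma=B\big[S\otimes I_m+\rho\,(e_1g^\top\otimes C+ge_1^\top\otimes C^\top)\big]B^\top,\qquad q=\rho\,\mathbf DB(e_1\otimes c).
\]
Since $\|C\|\le1$, we have $0\preceq\Sigma\preceq LI$ once $\rho$ is below a constant. Apply Lemma~\ref{lem:real} with $W=D^{-1}$ and $\tau=\rho^2$, and divide its tolerance by $\sum_iw_i$. Every $\delta$-DRGNE $Bz$ then satisfies
\begin{equation}\label{eq:red}
\sum_{i\le k}\Phi_i^\top(z_i-z_i')\le\rho^2\quad\text{for all }z'\in\textstyle\prod_iZ_i,
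\end{equation}
where, with $z_g=\sum_ig_iz_i$,
\[
\col(\Phi_1,\dots,\Phi_k)=(T\otimes I_m)z+\rho\,e_1\otimes G(z_g)+\rho\,g\otimes C^\top z_1 .
\]
Because $v^\top T=0$, $v_1=1$ and $v^\top g=0$,
\begin{equation}\label{eq:left}
\sum_{i\le k}v_i\Phi_i=\rho\,G(z_g).
\end{equation}

\emph{The other agents follow agent 1.} Fix a coordinate $j\le m$. Put $s=(z_{1j},\dots,z_{kj})$ and $d=s-s_1u$. Then $d_1=0$ and $\Phi_{ij}=(Td)_i+O(\rho)$. For $i\ge2$, replacing $z_{ij}$ by $s_1u_i$ is feasible, so \eqref{eq:red} gives $d_i\Phi_{ij}\le\rho^2$. The submatrix of $T$ on $\{2,\dots,k\}$ is a P-matrix. By \eqref{eq:P},
\[
\gamma\|d\|^2\le\max_{i\ge2}d_i(Td)_i\le\rho^2+O(\rho)\|d\|,
\]
and hence $\|d\|=O(\rho)$. For small $\rho$ and $i\ge2$, the values $z_{ij}\pm1$ are therefore feasible, and \eqref{eq:red} gives $|\Phi_{ij}|\le\rho^2$. Also $g^\top s=s_1+O(\rho)$. As $j$ was arbitrary, $\|z_g-z_1\|_\infty=O(\rho)$.

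\emph{Agent 1 solves the given problem.} These estimates and \eqref{eq:left} give $\|\Phi_1-\rho G(z_1)\|_\infty=O(\rho^2)$. Varying only $z_1$ in \eqref{eq:red} and dividing by $\rho$, we get
\[
G(z_1)^\top(z_1-z')\le\rho+O(m\rho)\quad\text{for all }z'\in Z.
\]
If $\rho$ is a sufficiently small constant multiple of $1/m$, then $z_1$ solves \eqref{eq:avi}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
In $\mathcal G(J,\epsilon,L)$, admissibility is \eqref{eq:cond} with $\mu=0$, so Proposition~\ref{prop:poly} gives tractability in (i). The pairs $(w,\theta)>0$ satisfying \eqref{eq:lmi} form a semialgebraic set defined over $\Q$. If it is nonempty, it contains an algebraic point, which gives tractability in (ii). For $L<\infty$, hardness is Propositions~\ref{prop:w} and~\ref{prop:any}. In both, $\Delta=O(\sqrt m)$ and $1/\tau=O(m^2)$, so $1/\delta$ is polynomial in $n$.

The class with $L=\infty$ contains the classes with finite $L$. Suppose that for every integer $L$ some $w^L$ is admissible. Since \eqref{eq:lmi} is homogeneous in $(w,\theta)$, we may rescale so that $\theta=1$. The diagonal entries then read $(w^L_i\epsilon_i-1)^2\le4w^L_iJ_{ii}/L$, so $w_i^L\to1/\epsilon_i$. Passing to the limit gives $\sym(D^{-1}J)\succeq0$, so $D^{-1}\mathbf1$ is admissible for $L=\infty$. If all $w^L$ are multiples of one vector $w$, then $w$ is a multiple of $D^{-1}\mathbf1$ and is admissible for $L=\infty$ too. In both (i) and (ii), failure of admissibility at $L=\infty$ thus implies failure at some finite $L$, and hardness follows. \hfill$\blacksquare$

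\subsection{Binding support constraints}\label{sec:support}
If the support restricts the worst-case distributions, any difference between the radii suffices for hardness.
\begin{proposition}\label{prop:support}
Remove Assumption~\ref{as:support} from the definition of $\mathcal G(J,\epsilon,\infty)$. If two radii differ, then for every $J$ it is PPAD-hard to find a $1$-DRGNE. This holds even if $\mathcal X=X$ and $\Xi$ are boxes and all agents hold the same single sample.
\end{proposition}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\section{Explicit Thresholds}\label{sec:explicit}
Let Assumptions~\ref{as:shared}--\ref{as:curv} hold, let $\sym\nabla\hat F\succeq\alpha I$ on $\mathcal X$ with $\alpha>0$, and put $r=\emax/\emin$. In the hardness statements, all parameters are rational.

\subsection{Variational equilibria}
\begin{corollary}\label{cor:var}
Let $L<\infty$ and
\[
\mu=\alpha-\frac{L(\emax-\emin)^2}{8(\emax+\emin)}.
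\]
If $\mu\ge0$, the robust pseudogradient is monotone with modulus $\mu$. If $\mu<0$, finding an approximate vDRGNE in $\mathcal G(\alpha I,\epsilon,L)$ is PPAD-hard, although finding a $\delta$-DRGNE in that class is tractable.
\end{corollary}
\begin{proof}
The function $\theta\mapsto\frac L{4\theta}\max_i(\epsilon_i-\theta)^2$ decreases up to $\theta=(\emax+\emin)/2$ and increases afterwards. Its minimum is $\alpha-\mu$. Apply Theorems~\ref{thm:mono} and~\ref{thm:main}(i) with $w=\mathbf1$. For $J=\alpha I$, the vector $D^{-1}\mathbf1$ is always admissible.
\end{proof}
\begin{remark}
The modulus in \cite[Thm.~5]{PFG} is $\alpha-\eta_K$. In our setting, Assumptions~3 and~10 of that paper make $\eta_K$ a Lipschitz constant of $\mathbf D\nabla\ell$. So $\eta_K\ge\emin L$ when $\mathcal X$ has interior points and $L$ is the least valid bound. The loss in Corollary~\ref{cor:var} is then at most $\eta_K(r-1)^2/(8(r+1))$. It vanishes for equal radii and is at most $\eta_K/24$ for $r\le2$.
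\end{remark}

\subsection{Ratio of the radii and conditioning}
The matrix inequality behind part (b) below is Strang's criterion for Jordan products \cite{Strang}. Theorem~\ref{thm:main} turns it into a complexity threshold.
\begin{corollary}\label{cor:kappa}
Let $L=\infty$ and $\|\nabla\hat F\|\le\kappa\alpha$ on $\mathcal X$. Then \eqref{eq:cond} holds with $W=D^{-1}$ and $\mu=0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $(r-1)(\kappa-1)\le2$;
\item[(b)] $\nabla\hat F$ is symmetric and $(\sqrt r-1)(\sqrt\kappa-1)\le2$.
\end{enumerate}
If the inequality in (a) or (b) fails, finding a $\delta$-DRGNE is PPAD-hard among the corresponding quadratic games with two agents and no shared constraints. In (b), the two agents may have the same cost function and the same data.
\end{corollary}
\begin{proof}See Appendix~\ref{app:explicit}.\end{proof}

\subsection{Multi-market Nash--Cournot games}
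Let $N$ firms sell in $n$ markets whose prices are affine with slope $-1$. Firm $i$ has a polytopic production set and pays $c_i\|x_i\|^2$, with $c_i\ge0$, plus a linear cost. Every firm also bears the loss $\xi^\top(Ax+a)$. Then $J=\diag(\beta_i)+\mathbf1\mathbf1^\top$ with $\beta_i=1+2c_i$, and
\[
JD+DJ^\top=2\diag(\beta_i\epsilon_i)+\mathbf1\epsilon^\top+\epsilon\mathbf1^\top .
\]
This matrix is congruent to $2I+yz^\top+zy^\top$, where $y_i=(\beta_i\epsilon_i)^{-1/2}$ and $z_i=(\epsilon_i/\beta_i)^{1/2}$. The least eigenvalue of the latter is $2+y^\top z-\|y\|\|z\|$. By Corollary~\ref{cor:lyap}, with $L=\infty$ these games are tractable if
\[
\Big(\sum_i\frac{\epsilon_i}{\beta_i}\Big)\Big(\sum_i\frac1{\beta_i\epsilon_i}\Big)\le\Big(2+\sum_i\frac1{\beta_i}\Big)^2,
\]
and PPAD-hard otherwise. With linear production costs, the criterion is $(\sum_i\epsilon_i)(\sum_i1/\epsilon_i)\le(N+2)^2$. For a duopoly the threshold is $r=7+4\sqrt3\approx13.9$. For twenty firms, half with each of two radii, it is $r\approx2.43$.

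\begin{remark}
The out-of-sample certificate in \cite[Lemma~5]{PFG} survives any increase of the radii, and \eqref{eq:lyap} is linear in them. When $\Xi=\R^p$, the smallest total increase that restores \eqref{eq:lyap} is thus the solution of a semidefinite program in $N$ variables. This program is feasible because equal radii satisfy \eqref{eq:lyap}.
\end{remark}

\section{Conclusion}
For quadratic multi-market games with a shared bilinear uncertain cost and a nonbinding support, one linear matrix inequality determines which radii permit efficient equilibrium computation. The answer depends on the equilibrium selection. Equal multipliers can be PPAD-hard in a class where multipliers proportional to the radii are tractable. These are worst-case statements, and individual games beyond the boundary may still be easy. We have not determined the exact boundary for a fixed nonquadratic market model, or for uncertain costs that are nonlinear in $\xi$.

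\appendix
\subsection{Proofs of Section~\ref{sec:mono}}\label{app:mono}
\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Select the subgradient $A^\top(Ax+a)/\ell(x)$ of $\ell$, or $0$ where $\ell(x)=0$. Let $\phi'$ be the resulting subgradient of $\phi$, and put $V=H+\phi'$. The norm of $V$, the constant $L_H$ and the diameter of $\mathcal X$ have bounds of polynomial bit length. Call the last bound $\Delta\ge1$. At rational points, $V$ can be evaluated to accuracy $\eta/\Delta$ in polynomial time. Theorem~\ref{thm:evi}, applied to the rounded field, gives
\[
\sum_t\lambda_tV(x^t)^\top(x^t-y)\le2\eta\quad\text{for all }y\in\mathcal X.
\]
Put $x=\sum_t\lambda_tx^t$. Monotonicity of $H$ and convexity of $\phi$ yield $H(y)^\top(x-y)+\phi(x)-\phi(y)\le2\eta$ for all $y\in\mathcal X$. For $\eta\le1$, replace $y$ by $x+\sqrt\eta\,(y-x)$, use convexity again, and divide by $\sqrt\eta$:
\[
H(x)^\top(x-y)+\phi(x)-\phi(y)\le(2+L_H\Delta^2)\sqrt\eta .
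\]
Hence \eqref{eq:mixed} holds for some $\eta$ with $\log(1/\eta)$ polynomial in the input size and in $\log(1/\delta)$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:main}}\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:real}]
Symmetric Gaussian elimination writes $\Sigma=\sum_jd_jy_jy_j^\top$ with rational $y_j$ and rational $d_j>0$. A positive rational $k/l=kl/l^2$ is a sum of polynomially many rational squares, since each power of two in the binary expansion of $kl$ is a square or twice a square. We can therefore compute a rational $A_0$ with $A_0^\top A_0=\Sigma$.

For an integer $R\ge1$, put $Ax+a=\col(R^2,RA_0x)$. Give every agent the sample $0$, and let $\Xi=[-\emax,\emax]^p$, so that Assumption~\ref{as:support} holds. With $\sigma=(1+x^\top\Sigma x/R^2)^{1/2}$, we have everywhere
\[
\ell=R^2\sigma,\qquad\nabla\ell=\frac{\Sigma x}\sigma,\qquad\nabla^2\ell=\frac\Sigma\sigma-\frac{\Sigma xx^\top\Sigma}{R^2\sigma^3}\preceq LI .
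\]
Thus the game lies in $\mathcal G(J,\epsilon,L)$, and $\|\nabla\ell-\Sigma x\|\le L^2\Delta^3/(2R^2)$ on $\mathcal X$.

The Hessian of $w_i\mathcal R_i$ in $x_i$ is at most $L'I$, where $L'=\max_iw_i(J_{ii}+\epsilon_iL)$. For $\delta\le1$, testing \eqref{eq:NI} at $x+\sqrt\delta\,(y-x)$ gives
\[
(x-y)^\top\mathbf W\big(\mathbf Jx+\mathbf D\nabla\ell(x)+q\big)\le(1+2L'\Delta^2)\sqrt\delta .
\]
Replacing $\nabla\ell(x)$ by $\Sigma x$ changes the left side by $O(\Delta^4/R^2)$. Choose $\delta$ and $R$ so that each of these two terms is at most $\tau/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:support}]
Say $\epsilon_1<\epsilon_2$. Pad the instance of \eqref{eq:avi} with zeros so that $\sqrt{2m}$ is an integer. Put $\epsilon_0=(\epsilon_1+\epsilon_2)/2$, $t=\epsilon_0/\sqrt{2m}$ and $\epsilon'=(\epsilon_2^2-\epsilon_0^2)^{1/2}$. Let $n=m$, $q=0$, $X_1=X_2=Z$, and $X_i=\{0\}$ for $i>2$. Let $\Xi=[-t,t]^{2m}\times[-\emax,\emax]^m$, with the common sample $0$. For rational parameters $\nu,\Lambda\ge1$ and a large constant $R$, define
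\[
d=x_1-x_2,\qquad s=G(x_1)-d,\qquad y=\col\big(\nu(R\mathbf1+d),\ \nu(R\mathbf1-d),\ s\big),\qquad Ax+a=\Lambda y .
\]
Note that $\|s\|\le3\sqrt m$. The means of the distributions in $\mathbb B_i$ form the set $\{\xi\in\Xi:\|\xi\|\le\epsilon_i\}$. So $(\mathcal R_i-f_i)/\Lambda$ is the maximum of $\xi^\top y$ over this set.

For agent 1, the point $\epsilon_1y/\|y\|$ lies in $\Xi$ once $1+1/R\le\epsilon_0/\epsilon_1$. The maximum is then $\epsilon_1\|y\|$. For agent 2, consider $\xi^*=\col(t\mathbf1,\epsilon's/\|s\|)$, with any unit vector in place of $s/\|s\|$ if $s=0$. It lies in $\Xi$ and has norm $\epsilon_2$. For large $R$, the vector $y-(\|s\|/\epsilon')\xi^*$ is nonnegative in its first $2m$ entries and zero in the others. Hence $\xi^*$ is optimal, and the maximum is $2m\nu Rt+\epsilon'\|s\|$.

Since $f_i=O(m)$ on $X$, at a $1$-DRGNE agent 1 minimizes $\|y\|$ and agent 2 minimizes $\|s\|$, each up to $O(m/\Lambda)$. They minimize the squares up to $\eta=O(m^{3/2}\nu/\Lambda)$. We have $\|y\|^2=2m\nu^2R^2+2\nu^2\|d\|^2+\|s\|^2$, so the deviation of agent 1 to $x_2$ gives $2\nu^2\|d\|^2\le4m+\eta$. Let $\pi$ be the projection of $x_1-G(x_1)$ onto $Z$. The deviation of agent 2 to $\pi$ gives $\|x_2-\pi\|^2\le\eta$. Finally, for all $z'\in Z$, the projection inequality yields
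\[
G(x_1)^\top(x_1-z')\le\big(G(x_1)+\pi-z'\big)^\top(x_1-\pi)\le3\sqrt m\,\big(\|d\|+\sqrt\eta\big).
\]
This is at most $\zeta$ if first $\nu$ and then $\Lambda$ are sufficiently large polynomials in $m$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:explicit}}\label{app:explicit}
\begin{proof}[Proof of Corollary~\ref{cor:kappa}]
Put $\chi=(r-1)/(r+1)$. The inequalities in (a) and (b) are equivalent to $\chi\le1/\kappa$ and $\chi\le2\sqrt\kappa/(1+\kappa)$, respectively. A positive multiple of $\mathbf D^{-1}$ is at distance $\chi$ from $I$. It therefore suffices to show $s^\top y\ge\chi\|s\|\|y\|$ for $y=\nabla\hat F(x)s$. In (a), $s^\top y\ge\alpha\|s\|^2\ge\|s\|\|y\|/\kappa$. In (b), $(\nabla\hat F-\alpha I)(\kappa\alpha I-\nabla\hat F)\succeq0$ gives
\[
(1+\kappa)\alpha\,s^\top y\ge\|y\|^2+\kappa\alpha^2\|s\|^2\ge2\sqrt\kappa\,\alpha\|s\|\|y\|.
\]

For the converse, take $\epsilon=(1,r)$ and
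\[
J_a=\begin{bmatrix}1&t\\-t&1\end{bmatrix},\qquad J_b=\begin{bmatrix}1&t\\t&1\end{bmatrix},
\]
with $t>0$, and $t<1$ for $J_b$. The ratios $\|J\|/\lambda_{\min}(\sym J)$ are $\kappa_a=\sqrt{1+t^2}$ and $\kappa_b=(1+t)/(1-t)$. Condition \eqref{eq:lyap} fails for $J_a$ exactly when $t^2(r-1)^2>4r$, that is, when $\chi>1/\kappa_a$. It fails for $J_b$ exactly when $t^2(r+1)^2>4r$, that is, when $\chi>2\sqrt{\kappa_b}/(1+\kappa_b)$. Choose a rational $t$ with $\kappa_a$, respectively $\kappa_b$, slightly below $\kappa$, and apply Corollary~\ref{cor:lyap}. For $J_b$, each $f_i$ differs from $\frac12x^\top(J_b\otimes I_n)x+q^\top x$ by a term independent of $x_i$, so both agents may use this function.
\end{proof}

\end{document}
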